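# Skip-Gram − Mean = Sum of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors can often be composed by adding them. Gittens, Achlioptas and Mahoney explained this for the Skip-Gram model: the vector that best stands in for a set of words solves a mean-matching equation, and under uniform word frequencies it is the sum of the words' vectors.

We give a short, self-contained proof of both statements. After a translation of the target vectors, the problem is to minimize a plain sum of exponentials, and the mean-matching equation says that the gradient of this sum vanishes. One use of $e^x\ge 1+x$ then proves the converse, settles uniqueness and gives additivity. We also include a brief proof of the same authors' theorem on Sufficient Dimensionality Reduction.

## 1 Introduction

A word embedding represents each word by a vector that predicts which words appear near it. In the Skip-Gram (SG) model (Mikolov et al., 2013a), each word $c$ of a finite vocabulary $V$ has a context vector $\mathbf u_c$ and a target vector $\mathbf v_c$ in $\mathbb R^d$. Any $\mathbf u\in\mathbb R^d$ defines a distribution on $V$,

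$$q_{\mathbf u}(w)=\frac{e^{\mathbf u^T\mathbf v_w}}{Z(\mathbf u)},\qquad Z(\mathbf u)=\sum_{w\in V}e^{\mathbf u^T\mathbf v_w},\tag{1}$$

and the neighbors of $c$ are modeled by $q_{\mathbf u_c}$.

Mikolov et al. (2013b) found that sums of word vectors are often meaningful, and pointed out that adding vectors multiplies the associated distributions. Gittens et al. (2017) turned this into a theory by defining composition through KL-divergence. Their main result (their Theorem 1) is an equation satisfied by every optimal vector. Their Theorem 2 identifies the optimum as the vector sum when all words are equally frequent. Allen and Hospedales (2019) later obtained additivity, with error terms, for the different class of embeddings that factorize pointwise mutual information (PMI).

The equation of Gittens et al. is an instance of the likelihood equation for log-linear models (Birch, 1963); see Dymetman (2026) for a recent treatment of such models. Their proof expands the composite distribution, differentiates the cross-entropy, and appeals to concavity, a property usually checked through a Hessian or Hölder's inequality. It then repeats the calculation for the uniform case. The shortest earlier derivation we know is that of Saunshi et al. (2021, Proposition 2.2), who differentiate the cross-entropy directly. Their argument shows that optimal vectors solve the equation, but not that a solution, such as the vector sum, is optimal.

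Our proof begins by moving the origin to the mean that is to be matched. Minimizing the divergence then becomes minimizing $Z$ itself, which can be treated one term at a time. We never differentiate the cross-entropy, and we need neither the convexity of $\log Z$ nor the nonnegativity of the KL-divergence.

The translation is a known device. It is used in maximum-entropy computation (Agmon et al., 1979) and geometric programming (Bürgisser et al., 2020, Eq. (1.4)). The closest use is by Améndola et al. (2021), who relate maximum likelihood with integer features to norm minimization through the Kempf–Ness theorem. Our contribution is a direct proof of the composition theorems from this device. For the necessity of the equation alone, the gain over Saunshi et al. is slight: both proofs are first-order conditions, ours for a simpler function. The main saving is that necessity, sufficiency, uniqueness and additivity all follow from one formula, with no auxiliary results.

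## 2 Compositionality by Centering

We first recall the setting and state the theorems, then apply them to analogies. The proofs are in Section 2.1.

Let $p(w)>0$ be the frequency of the word $w$. Gittens et al. make two assumptions, in which $\propto$ means equality up to a factor independent of $w$.

**A1.** Each word $c$ has $p(\cdot|c)=q_{\mathbf u_c}$.

**A2.** Each set of words $C=\{c_1,\dots,c_m\}$ has
$$p(w|C)\propto p(w)^{1-m}\prod_{i=1}^m p(w|c_i).$$

A *synonym* (or *paraphrase*) of $C$ is a vector $\mathbf u\in\mathbb R^d$ that minimizes

$$D(\mathbf u)=\mathrm{D_{KL}}\big(p(\cdot|C)\,\|\,q_{\mathbf u}\big)=\sum_w p(w|C)\log\frac{p(w|C)}{q_{\mathbf u}(w)}.$$

To describe uniqueness, let
$$N=\{\mathbf h\in\mathbb R^d:\ \mathbf h^T\mathbf v_w\text{ is the same for all }w\}.$$
Adding an element of $N$ to $\mathbf u$ does not change $q_{\mathbf u}$. We have $N=\{\mathbf 0\}$ exactly when the target vectors affinely span $\mathbb R^d$.

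**Theorem 1.** *Assume A1 and A2. A vector $\mathbf u$ is a synonym of $C$ if and only if*

$$\sum_w q_{\mathbf u}(w)\,\mathbf v_w=\sum_w p(w|C)\,\mathbf v_w.\tag{2}$$

*In that case, the set of all synonyms of $C$ is $\mathbf u+N$.*

The "only if" direction is the main theorem of Gittens et al.

**Theorem 2.** *Assume A1, A2 and $p(w)=1/|V|$ for all $w$. Then*
$$\mathbf u_C=\mathbf u_{c_1}+\dots+\mathbf u_{c_m}$$
*is a synonym of $C$, and the set of all synonyms is $\mathbf u_C+N$.*

Gittens et al. call $\mathbf u_C$ the unique optimum. Theorem 2 shows that the optimal distribution is always unique, and that the optimal vector is unique precisely when $N=\{\mathbf 0\}$.

**Application to analogies.** Assume uniform frequencies and $N=\{\mathbf 0\}$. Suppose that $\mathbf u_x$ is a synonym of $\{x'\}\cup R$ and $\mathbf u_y$ is a synonym of $\{y'\}\cup R$, where $x',y'\notin R$. By Theorem 2, both $\mathbf u_x-\mathbf u_{x'}$ and $\mathbf u_y-\mathbf u_{y'}$ equal $\mathbf u_R$. As Gittens et al. observe, this is the usual rule $\mathbf u_y=\mathbf u_x-\mathbf u_{x'}+\mathbf u_{y'}$.

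### 2.1 Proofs

*Proof of Theorem 1.* Subtracting one fixed vector from every $\mathbf v_w$ changes neither the distributions nor $N$, and it shifts both sides of (2) equally. We may therefore assume that
$$\sum_w p(w|C)\,\mathbf v_w=\mathbf 0.\tag{3}$$
The first term of $\log q_{\mathbf u}(w)=\mathbf u^T\mathbf v_w-\log Z(\mathbf u)$ now averages to zero under $p(\cdot|C)$, so
$$D(\mathbf u)=\log Z(\mathbf u)+\text{constant}.\tag{4}$$
Hence the synonyms are the minimizers of $Z$. At a minimizer, $\nabla Z(\mathbf u)=\sum_w e^{\mathbf u^T\mathbf v_w}\mathbf v_w$ vanishes, and dividing by $Z(\mathbf u)$ gives (2).

Conversely, if (2) holds, then for every $\mathbf h\in\mathbb R^d$,
$$\frac{Z(\mathbf u+\mathbf h)}{Z(\mathbf u)}=\sum_w q_{\mathbf u}(w)\,e^{\mathbf h^T\mathbf v_w}\ \ge\ \sum_w q_{\mathbf u}(w)\,(1+\mathbf h^T\mathbf v_w)=1.$$
So $\mathbf u$ is a synonym. Equality holds exactly when $\mathbf h^T\mathbf v_w=0$ for all $w$, which by (3) is equivalent to $\mathbf h\in N$. □

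*Proof of Theorem 2.* With $p(w)$ constant, A1 and A2 give $p(w|C)\propto e^{\mathbf u_C^T\mathbf v_w}$, that is, $p(\cdot|C)=q_{\mathbf u_C}$. The two sides of (2) are thus identical at $\mathbf u=\mathbf u_C$, and Theorem 1 applies. □

Both proofs are now complete. The remaining remarks concern the scope of the theorems.

**Existence of synonyms.** A standard growth argument (see Bürgisser et al., 2020, Section 2.1) shows that Theorem 1 is never vacuous. Assume (3), and let $S$ be the span of the $\mathbf v_w$. The value $Z(\mathbf u)$ depends only on the orthogonal projection of $\mathbf u$ onto $S$, so it suffices to minimize over $S$. The case $S=\{\mathbf 0\}$ is trivial.

For a unit vector $\mathbf u\in S$, the numbers $\mathbf u^T\mathbf v_w$ are not all zero, and they average to zero under the positive weights $p(w|C)$. Their maximum is therefore positive, and by compactness it is at least some $\delta>0$ independent of $\mathbf u$. Thus $Z(\mathbf u)\ge e^{\delta\|\mathbf u\|}$ on $S$, and $Z$ attains its minimum.

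**Non-uniform frequencies.** The proof of Theorem 1 did not use A2, so it applies to any distribution $p(\cdot|C)$. The proof of Theorem 2 applies whenever $p=q_{\mathbf b}$ for some vector $\mathbf b$, and then yields the synonym $\mathbf u_C-(m-1)\mathbf b$. This is the softmax counterpart of the additivity of PMI vectors in Allen and Hospedales (2019).

**From vectors to words.** We minimize over all vectors, as the proofs of Gittens et al. do. Restricting the candidates to the vocabulary would make (2) false. For example, take $d=1$, $V=C=\{+,-\}$, uniform frequencies, and $\mathbf u_\pm=\mathbf v_\pm=\pm1$. The right side of (2) is $0$, while the two words give left sides $\pm\tanh 1$.

Formula (4) nevertheless solves the restricted problem. Once the target vectors are centered as in (3), the best word is the one with the smallest $Z(\mathbf u_c)$.

## 3 Skip-Gram plus Frequencies Gives a Sufficient Dimensionality Reduction

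Gittens et al. also relate SG to the Sufficient Dimensionality Reduction (SDR) of Globerson and Tishby (2003). For completeness we prove this result too. The argument condenses theirs, which splits a joint distribution into a marginal and a conditional.

Let $P$ be the matrix of co-occurrence counts, normalized to have total sum one, with row sums $g_c>0$. Let $\mathbf U,\mathbf V$ have the context and target vectors as rows, and write $p_{\mathbf U,\mathbf V}(w|c)$ for the resulting SG probabilities. Grouping equal word pairs in the corpus log-likelihood shows that SG training maximizes
$$L(\mathbf U,\mathbf V)=\sum_{c,w}P_{cw}\log p_{\mathbf U,\mathbf V}(w|c).$$

In the formulation of Gittens et al., SDR minimizes $\mathrm{D_{KL}}(P\|Q)$, where the joint distribution $Q$ is proportional to the entrywise exponential of $\mathbf W\mathbf H^T$. They leave the size of the factors implicit. We call $Q$ *admissible* if $\mathbf W=[\mathbf U'\,|\,\boldsymbol\beta]$ and $\mathbf H=[\mathbf V'\,|\,\mathbf 1]$, where $\mathbf U',\mathbf V'$ have $d$ columns. Taking $\boldsymbol\beta=\mathbf 0$ shows that this includes every factorization with $d$ columns.

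**Theorem 3.** *Let $(\mathbf U,\mathbf V)$ maximize $L$ in dimension $d$, and put $\alpha_c=\log\big(g_c/Z(\mathbf u_c)\big)$. The distribution $Q^*$ given by $[\mathbf U\,|\,\boldsymbol\alpha]$ and $[\mathbf V\,|\,\mathbf 1]$ minimizes $\mathrm{D_{KL}}(P\|Q)$ over admissible $Q$.*

*Proof.* The numbers $e^{\mathbf u_c^T\mathbf v_w+\alpha_c}=g_c\,p_{\mathbf U,\mathbf V}(w|c)$ sum to one, so they are the entries of $Q^*$. An admissible $Q$ with row sums $s_c$ has entries $s_c\,p_{\mathbf U',\mathbf V'}(w|c)$, since $\beta_c$ cancels when row $c$ is normalized. By the maximality of $L(\mathbf U,\mathbf V)$ and the inequality $\log x\le x-1$,

$$\begin{aligned}
\mathrm{D_{KL}}(P\|Q^*)-\mathrm{D_{KL}}(P\|Q)
&=L(\mathbf U',\mathbf V')-L(\mathbf U,\mathbf V)+\sum_c g_c\log\frac{s_c}{g_c}\\
&\le\sum_c(s_c-g_c)=0.\qquad\square
\end{aligned}$$

The theorem cannot be extended to all factorizations with $d+1$ columns. Take $d=1$ and the counts
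$$G=\begin{pmatrix}2&1&1\\1&2&1\\1&1&1\end{pmatrix}.$$
The entrywise logarithm of $G$ has rank two, so unrestricted factors with two columns fit $P$ exactly. For admissible $Q$, the matrix $M_{cw}=\log(Q_{cw}/Q_{c3})=u'_c(v'_w-v'_3)$ has rank at most one, whereas $\log(P_{cw}/P_{c3})=\log G_{cw}$. Hence no admissible $Q$ equals $P$.

An SG optimum does exist in this example. The matrices $M$ form a closed set (rank at most one, third column zero), and $L$ is a continuous function of $M$. Since every $P_{cw}$ is positive, $L\to-\infty$ as $\|M\|\to\infty$.
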